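\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{sullivan}{Theorem (Sullivan, 1971)}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tu}{\tilde u}
\newcommand{\tv}{\tilde v}
\newcommand{\txi}{\tilde\xi}

\begin{document}

\title{Identification of the complier causal hazard ratio under dependent censoring without tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the effect of an endogenous binary treatment on a dependently censored duration. Among compliers, the duration follows a Cox model, the censoring time follows a Weibull, log-logistic or log-normal regression, and a parametric copula links the two. Crommen, Beyhum and Van Keilegom (2025) identified this model under conditions on the lower tail of the copula. Their conditions exclude the Clayton copula, a case they left open. They are verified for the Gumbel and Gaussian copulas only when the two marginal densities are asymptotically proportional at zero. We settle all three families with no such condition. The complier causal hazard ratio is identified at every parameter value, for any baseline hazard and any length of follow-up, even when the treatment is the only regressor. The other parameters are identified too, unless no regressor affects either time. This exception really occurs in eight of the nine combinations of copula and censoring model, and it does not occur in the ninth.
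\end{abstract}

\section{Introduction}

Two obstacles arise when a binary treatment $Z$ is evaluated through a duration $T$. Subjects may select their own treatment, and the time $C$ at which they leave the study may depend on $T$, even given the covariates $X$. A binary instrument removes the first obstacle for the compliers \citep{IA94,Abadie03}. It leaves the second in place, because the minimum of two times and its type do not determine their marginal distributions \citep{Tsiatis75}. \citet{CBV25} therefore assume, for the compliers, a Cox model for $T$, a parametric model for $C$ and a copula with an unknown parameter. Their Theorem 1 identifies this model, and with it the complier causal hazard ratio (CCHR). It requires both partial derivatives of the copula, evaluated at the marginal distribution functions, to vanish as time tends to zero. In other words, the dependence may not distort the earliest observations. Our objective is to find out what is identified when it does.

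The National Job Training Partnership Act study shows why this matters. One of the two specifications that \citet{CBV25} report for these data has a Gaussian copula and log-logistic censoring. For the Gaussian and Gumbel copulas, their Lemma 1 asks that the ratio of the densities of $T$ and $C$ have a finite positive limit at zero, for all regressor values and all parameter values. This fixes the order of the baseline hazard at zero and forces the shape of the censoring distribution to be known. It therefore does not cover a model in which both are estimated. For the Clayton copula their tail condition never holds, and they leave open whether that model is identified.

\subsection{Related literature}

A known copula determines the marginal distributions \citep{ZK95,RW01}. \citet{SJV13} identify certain copula families when at least one margin is known, and \citet{CV23} do so when both margins are parametric. With parametric margins and additional restrictions, \citet{CV23} and \citet{DVV24} also treat the Clayton copula. The Cox margin was introduced by \citet{DV24}. The result closest to ours is that of \citet{CBV25}, which dispenses with excluded covariates and adds the instrument.

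A second line of work applies an Archimedean copula to the survival functions and restricts only one margin \citep{LW22,Wang23}. What is called a Clayton copula there is the $180$ degree rotation of the one considered here, and it has no tail dependence at early times. \citet{JL26} identify an unknown non-strict Archimedean generator from two parametric margins, under a condition that again leaves the earliest observations undistorted.

A third line draws on the regressors. \citet{HH89} and \citet{AB03} need continuous variation in them, and \citet{HLW25} and \citet{Tedesco26} need exclusion restrictions. For a categorical regressor, \citet{Tedesco26} also restricts the generator at the boundary corresponding to time zero. None of these results covers the models studied below.

\subsection{Approach}

We keep the model of \citet{CBV25} and the three censoring families used in their simulations. If two parameter vectors fit the data equally well, then their two baseline hazards must solve two equations at every time and every regressor value. One regressor value can leave room for a solution. We show that two values with different margins do not, unless the vectors coincide. This gives the following contributions:
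\begin{enumerate}[label=(\roman*)]
\item For the Clayton, Gumbel and Gaussian copulas, the CCHR and all other Cox coefficients are always identified. No condition links the two margins, and no continuous or excluded covariate is needed.
\item The association parameter, the censoring parameters and the baseline hazard are identified as soon as one regression coefficient, of $T$ or of $C$, is non-zero. Whether this is so can be read off the observed distribution.
\item We determine exactly in which of the nine models identification can fail when all regression coefficients vanish. In particular, the Clayton model is not identifiable on its whole parameter space, although its CCHR is.
\end{enumerate}
In the hardest case, the leading terms at time zero are compatible with different values of the CCHR. There we follow the solutions of the equations past the end of follow-up, using the fact that a real-analytic curve has no endpoints. This device is familiar from analytic bifurcation theory \citep{Dancer73}. The baseline hazard is not assumed to be analytic.

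\subsection{Outline}

Section \ref{model} sets up the model and Section \ref{ident} states the results. All proofs are given in the Supplementary Material that follows.

\section{The model}\label{model}

Let $W$ be a binary instrument and $A$ an administrative censoring time. We observe $(Z,X^\top,W)$, the follow-up time $Y=\min\{T,C,A\}$ and the indicators $\Delta_1=\ind(Y=T)$ and $\Delta_2=\ind(Y=C)$. The vector $X$ contains no intercept and may be absent.

\subsection{Potential outcomes}

Write $Z_{W=w}$ for the potential treatments and $T_{Z=z},C_{Z=z}$ for the potential times. Let $G=co$ denote the event $Z_{W=1}>Z_{W=0}$, which defines the compliers. We make the usual instrumental variable assumptions:
\begin{enumerate}[label=(A\arabic*)]
\item Given $X$, the instrument $W$ is independent of the vector of potential treatments and times.
\item $Z_{W=1}\ge Z_{W=0}$ almost surely.
\item $0<\PP(W=1\mid X)<1$ and $\PP(G=co\mid X)>0$ almost surely.
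\end{enumerate}

\subsection{Model specification}\label{spec}

In addition, we assume:
\begin{enumerate}[label=(A\arabic*),start=4]
\item $A$ has a density $f_A$ and is independent of $W$, $X$ and the potential variables jointly. Moreover, $\PP(A>\bar\tau)>0$ for some $\bar\tau>0$.
\item The distribution of $X$ is not concentrated on an affine hyperplane.
\end{enumerate}
We call a value $(z,x)$ of $(Z,X)$ a \emph{profile}. For the compliers with a given profile, let $u$ and $v$ be the distribution functions of $T$ and $C$. The model is
\begin{gather*}
u(t)=1-\exp\{-\Lambda(t)\exp(z\alpha+x^\top\beta)\},\qquad
v(t)=\Psi\Big(\frac{\log t-\eta_0-z\eta_1-x^\top\eta_2}{\nu}\Big),\\
\PP(T\le t,\,C\le c\mid Z=z,X=x,G=co)=\mathcal C_\xi\big(u(t),v(c)\big).
\end{gather*}
The baseline $\Lambda$ is any continuous, strictly increasing function with $\Lambda(0)=0$ that is differentiable on $(0,\infty)$. The vectors $\mu=(\alpha,\beta^\top)$ and $\eta=(\eta_0,\eta_1,\eta_2^\top,\nu)$ are unrestricted apart from $\nu>0$. The CCHR is $\exp(\alpha)$. The analyst chooses one censoring family and one copula family:
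\begin{enumerate}[label=(C\arabic*)]
\item $\Psi(s)$ is $1-\exp(-e^s)$ (Weibull), $e^s/(1+e^s)$ (log-logistic) or the standard normal distribution function $\Phi(s)$ (log-normal).
\item $\mathcal C_\xi(u,v)$ is the Clayton copula $(u^{-\xi}+v^{-\xi}-1)^{-1/\xi}$ with $\xi>0$, the Gumbel copula $\exp[-\{(-\log u)^\xi+(-\log v)^\xi\}^{1/\xi}]$ with $\xi\ge1$, or the Gaussian copula with correlation $\xi\in(-1,1)$.
\end{enumerate}
These copulas have positive densities on $(0,1)^2$. Put
\[
M_\xi(u,v)=u+v-\mathcal C_\xi(u,v),\qquad g_\xi(u,v)=1-\frac{\partial}{\partial v}\mathcal C_\xi(u,v).
\]
Then $m(t)=M_\xi(u(t),v(t))$ is the distribution function of $\min\{T,C\}$, and $h(t)=v'(t)g_\xi(u(t),v(t))$ is the sub-density of $C$ on the event $C<T$.

\section{Identification}\label{ident}

We first recover $m$ and $h$ from the data and then ask which parameters they determine.

\subsection{Identifying expectations for compliers}

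The following lemma is standard. Its first part goes back to \citet{IR97} and \citet{Abadie03}.

\begin{lemma}\label{obs}
Under (A1)--(A4), the observed distribution determines the distribution of $(Y,\Delta_1,\Delta_2)$ among the compliers, for $z=0,1$ and almost every $x$. The latter determines $m$ and $h$ on $(0,\bar\tau]$.
\end{lemma}

\subsection{Identifying the model parameters}

Mark a second parameter vector, and everything derived from it, by a tilde. We call the two vectors \emph{equivalent} if they give the compliers the same distribution of $(Y,\Delta_1,\Delta_2)$ given $(Z,X)$. By Lemma \ref{obs}, at almost every profile they then satisfy
\begin{equation}\label{sys}
M_\xi(u,v)=M_{\txi}(\tu,\tv),\qquad v'\,g_\xi(u,v)=\tv'\,g_{\txi}(\tu,\tv)\qquad\text{on }(0,\bar\tau].
\end{equation}

\begin{lemma}\label{uniq}
Suppose that (C1) and (C2) hold and that \eqref{sys} holds at one profile.
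\begin{enumerate}[label=(\arabic*)]
\item If $\xi=\txi$, then $u=\tu$ and $v=\tv$ on $(0,\bar\tau]$.
\item If $v=\tv$, then $\xi=\txi$.
\end{enumerate}
\end{lemma}

Part (1) is the theorem of \citet{ZK95} on a finite horizon. Part (2) rests on the ordering of the three families by regression dependence \citep{YO69,Joe97}. What remains is the possibility that a change in $\xi$ is offset by a change in both margins. The next result deals with it.

\begin{proposition}\label{two}
Suppose that (C1) and (C2) hold, that $\xi\ne\txi$, and that \eqref{sys} holds at two profiles. Then each of $u,v,\tu,\tv$ is the same at the two profiles. For the Gumbel copula with log-normal censoring, the hypotheses cannot be met.
\end{proposition}

This leads to our main result.

\begin{theorem}\label{main}
Under (A1)--(A5), (C1) and (C2), let $(\mu,\eta,\xi,\Lambda)$ and $(\tilde\mu,\tilde\eta,\txi,\tilde\Lambda)$ be equivalent.
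\begin{enumerate}[label=(\arabic*)]
\item We always have $\mu=\tilde\mu$. In particular, the CCHR is identified.
\item If $(\alpha,\beta^\top,\eta_1,\eta_2^\top)\neq0$, then also $\eta=\tilde\eta$, $\xi=\txi$ and $\Lambda=\tilde\Lambda$ on $[0,\bar\tau]$.
\item For the Gumbel copula with log-normal censoring, the conclusion of (2) holds at every parameter value.
\end{enumerate}
\end{theorem}

The lemmas and the theorem are proved in Section \ref{SA} of the Supplementary Material, and the proposition in Section \ref{SB}. The condition in (2) concerns only the true vector, and the competing vector is arbitrary. By Lemma \ref{uniq}(1), the condition holds exactly when the observable pair $(m,h)$ varies with the profile.

Theorem 1 and Lemma 1(1) of \citet{CBV25} cover the Frank and Joe copulas and the three rotated Clayton copulas. Together with Theorem \ref{main}, they show that the CCHR is identified for all eight copula families of that paper and all three censoring families in (C1), with no restriction tying $\Lambda$ to $\eta$.

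\subsection{Limits of identification}

The condition in Theorem \ref{main}(2) cannot be dropped in any model other than the one in (3).

\begin{theorem}\label{sharp}
Choose any model in (C1) and (C2) except the Gumbel copula with log-normal censoring, and let $A$ be bounded. There are two equivalent parameter vectors, with all regression coefficients equal to zero, such that $\xi\ne\txi$, $\eta\ne\tilde\eta$ and $\Lambda\neq\tilde\Lambda$ on $[0,\bar\tau]$. For the Clayton copula, any two distinct values of $\xi$ and $\txi$ can be prescribed. For the other two, one can prescribe independence and any positively dependent member of the family.
\end{theorem}

The proof is in Section \ref{SC}. Theorem \ref{main}(1) is also a real property of the three families, and does not follow from smoothness and positivity of the copula density. A well-known example shows this. Take the Gumbel copula rotated by $180$ degrees, no $X$, and exponential margins with rates $p_z$ for $T$ and $a_z$ for $C$. Both cause-specific hazards are constant, so the same data arise from independent exponential times in which $T$ has rate $p_z\{1+(a_z/p_z)^\xi\}^{1/\xi-1}$. For $\xi>1$ the CCHR changes, unless $a_0/p_0=a_1/p_1$.

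Our results concern identification only. We make no claim about rates of estimation or about censoring families outside (C1).

\appendix
\section*{Supplementary Material}

\section{Proofs of Lemmas \ref{obs} and \ref{uniq} and Theorem \ref{main}}\label{SA}

\begin{proof}[Proof of Lemma \ref{obs}]
By (A2), $\ind(Z_{W=z}=z)-\ind(Z_{W=1-z}=z)=\ind(G=co)$. For a bounded function $f$ of $(Y,\Delta_1,\Delta_2)$, (A1) and (A4) then give
\[
\EX[f\ind(Z=z)\mid W=z,X]-\EX[f\ind(Z=z)\mid W=1-z,X]=\PP(G=co\mid X)\,\EX[f\mid Z=z,X,G=co].
\]
Dividing by the same identity for $f=1$ proves the first claim. With $S_A(t)=\PP(A>t)$, the three sub-densities of $Y$ among the compliers are
\begin{equation}\label{subd}
(m'-h)S_A,\qquad hS_A,\qquad (1-m)f_A,
\end{equation}
and its survival function is $(1-m)S_A$. Hence $m'/(1-m)$ and $h/(1-m)$ are determined almost everywhere on $(0,\bar\tau]$. Since $m$ is absolutely continuous with $m(0)=0$ and $h$ is continuous, both are determined.
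\end{proof}

\begin{proof}[Proof of Lemma \ref{uniq}]
(1) The function $M_\xi$ is strictly increasing in each argument, so $u-\tu$ and $\tv-v$ have the same sign. Suppose that $v(t_1)<\tv(t_1)$, and let $t_0\ge0$ be the last time before $t_1$ at which $v=\tv$. For $q\in(v(t_0),v(t_1))$ we have $\tv^{-1}(q)<v^{-1}(q)$, and so $\tu(\tv^{-1}(q))<u(v^{-1}(q))$. As $g_\xi$ is positive and decreasing in its first argument,
\[
\int_{t_0}^{t_1}h=\int_{v(t_0)}^{v(t_1)}g_\xi\big(u(v^{-1}(q)),q\big)\dd q<\int_{\tv(t_0)}^{\tv(t_1)}g_\xi\big(\tu(\tv^{-1}(q)),q\big)\dd q=\int_{t_0}^{t_1}h,
\]
which is impossible. The case $v(t_1)>\tv(t_1)$ is symmetric.

(2) Suppose that $\xi<\txi$ and fix $t$. By \eqref{sys}, the curves $q\mapsto g_\xi(u,q)$ and $q\mapsto g_{\txi}(\tu,q)$ meet at $q=v$ and have the same integral $1-m$ over $(v,1)$. We show that the second curve has the strictly larger slope wherever they meet. It then lies strictly above the first on $(v,1)$, a contradiction. Put $N=-\log(1-g_\xi)$.

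For the Clayton copula, $q\,\partial_qN=(1+\xi)(1-e^{-N\xi/(1+\xi)})$, which increases strictly with $\xi$ at fixed $N$. For the Gaussian copula, $\Phi^{-1}(g_\xi)$ is an affine function of $\Phi^{-1}(q)$ with slope $\xi/\sqrt{1-\xi^2}$. For the Gumbel copula, let $x=-\log u$, $y=-\log q$ and $z=\{1+(x/y)^\xi\}^{1/\xi}$. Then
\begin{equation}\label{gum}
N=y(z-1)+(\xi-1)\log z,\qquad -\partial_yN=1-z^{1-\xi}+(\xi-1)(1-z^{-\xi})/y .
\end{equation}
The slope is zero for $\xi=1$ and positive otherwise. At fixed $(y,N)$, $z$ decreases strictly with $\xi$, so $B=(\xi-1)\log z=N-y(z-1)$ increases strictly. Finally,
\[
-\partial_yN=1-e^{-B}+(\xi-1)\big(1-e^{-B-B/(\xi-1)}\big)/y
\]
is strictly increasing in $B$. It is also increasing in $\xi$, because $e^{-s}(1+s)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (A3) and (A5), the set of profiles at which \eqref{sys} holds lies in no affine hyperplane. If $\xi=\txi$, Lemma \ref{uniq}(1) gives $u=\tu$ and $v=\tv$ on this set, and so all parameters agree. If $\xi\ne\txi$, Proposition \ref{two} shows that $z\alpha+x^\top\beta$, $z\eta_1+x^\top\eta_2$ and their tilde versions are constant on this set. Then all regression coefficients of both vectors vanish, and $\mu=\tilde\mu=0$. This proves (1) and (2). Part (3) follows from the last sentence of the proposition.
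\end{proof}

\section{Proof of Proposition \ref{two}}\label{SB}

\subsection{Preliminaries}

Index the profiles by $0$ and $1$, and write $Df=f_1-f_0$. A statement without an index holds at both. The regressors no longer appear, so we reuse the letters $x,y,z$. Limits are taken as $t\to0$, and $L=\log(1/t)$. We write $f\asymp f^*$ if $f/f^*$ stays between two positive constants, and $O(t^c)$ for a bound that holds with some $c>0$.

It suffices to show that one of the two parameter vectors has the same margins at both profiles. Then $(m,h)$ is the same at both, and Lemma \ref{uniq}(1), applied across the profiles, gives the claim for the other vector.

We call the Weibull and log-logistic families \emph{power type}. For them $v=1-\exp(-at^k)$ or $v=at^k/(1+at^k)$, where $k=1/\nu$ is common to the profiles. Thus
\[
v=at^k\{1+O(t^k)\},\qquad tv'=kat^k\{1+O(t^k)\},
\]
and we put $b=D\log a$. In the log-normal family, $v=\Phi(-(L+d)/\nu)$ for a location $d$. By Lemma \ref{uniq}(2), $v\ne\tv$ at both profiles. The explicit densities then leave two cases:
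\begin{itemize}
\item \emph{Separated case:} the family is log-normal, or it is of power type with $k\ne\tilde k$. Then $\log(\tv'/v')$ tends to $+\infty$ or $-\infty$, at least as fast as a multiple of $L$.
\item \emph{Common shape:} the family is of power type with $k=\tilde k$. Then $\tv'/v'=\tilde a/a+O(t^k)$ with $\tilde a\ne a$.
\end{itemize}
In particular, $\tv'/v'$ does not tend to one along any sequence.

Let $\delta$ be the log hazard ratio between the profiles and $r=e^\delta$, so that $1-u_1=(1-u_0)^r$. Put $n=m-u=\int_0^vg_\xi(u,q)\dd q$, and note that $n-\tilde n=\tu-u$. If $u\sim\tu$ at both profiles, then $u_1/u_0\to r$ and the mean value theorem give
\begin{equation}\label{ph}
\delta=\tilde\delta,\qquad n_1-\tilde n_1=r\,(n_0-\tilde n_0)\{1+O(u_0)\}.
\end{equation}

\subsection{The Clayton copula: separated case}

Let $\xi<\txi$. With $\varepsilon=v^\xi(u^{-\xi}-1)$ we have
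\begin{equation}\label{clay}
n=v\{1-(1+\varepsilon)^{-1/\xi}\},\qquad h=v'\{1-(1+\varepsilon)^{-1-1/\xi}\}.
\end{equation}
If $\tv'/v'\to\infty$, then $v=o(\tv)$ and \eqref{sys} forces $\tilde\varepsilon\to0$, that is, $\tv=o(\tu)$. So both $v$ and $\tv$ are $o(m)$. The same holds if $\tv'/v'\to0$, by symmetry. Hence $u\sim m\sim\tu$, both $\varepsilon$ and $\tilde\varepsilon$ tend to zero, and \eqref{ph} applies. From \eqref{clay},
\begin{equation}\label{sep}
h\sim\Big(1+\frac1\xi\Big)\frac{v'v^\xi}{u^{\xi}},\qquad m^{\txi-\xi}\asymp\frac{\tv'\tv^{\txi}}{v'v^\xi},\qquad n=\frac{hv}{(1+\xi)v'}\{1+O(\varepsilon)\}.
\end{equation}

\emph{Power type.} Since $m\to0$, \eqref{sep} gives $(1+\txi)\tilde k>(1+\xi)k$. Therefore $(n-\tilde n)/(th)$ has the same non-zero limit at both profiles, and $D\log h\to\delta$ by \eqref{ph}. By \eqref{sep} we also have $D\log h\to(1+\xi)b-\xi\delta$. Hence $b=\delta$, and likewise $\tilde b=\delta$.

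We now go one order further. Write $e=u_0+u_0^\xi$. We have $D\log u=\delta-(r-1)u_0/2+O(u_0^2)$, while $D\log v$ and $D\log v'$ equal $\delta+o(u_0)$. So \eqref{clay} gives
\[
D\log h-\delta=\{1+o(1)\}D\log\varepsilon+o(u_0)=\xi(r-1)u_0/2-(r^\xi-1)u_0^\xi+o(e).
\]
For the other vector the same quantity equals $\txi(r-1)u_0/2+o(e)$, because $\txi>\xi$. Subtracting,
\[
(\txi-\xi)(r-1)u_0/2+(r^\xi-1)u_0^\xi=o(e).
\]
Both coefficients have the sign of $r-1$. Hence $r=1$ and $b=\delta=0$.

\emph{Log-normal.} Let $\gamma=\nu^2/(1+\xi)$. The expansion of Mills' ratio gives
\[
\frac{v}{(1+\xi)v'}=t\gamma\Big\{\frac1{L+d}-\frac{\nu^2}{(L+d)^3}+O(L^{-5})\Big\}.
\]
If $\gamma\ne\tilde\gamma$, then $|n-\tilde n|\asymp th/L$. If $\gamma=\tilde\gamma$, then $\nu\ne\tilde\nu$ and \eqref{sep} gives $\log m=O(L)$, so that $\varepsilon,\tilde\varepsilon=O(t^c)$. In that case $|n-\tilde n|\asymp th/L^2$ if $d\ne\tilde d$, and $|n-\tilde n|\asymp th/L^3$ if $d=\tilde d$. In all cases \eqref{ph} yields $D\log h=O(\log L)$. On the other hand,
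\[
D\log h=D\log v'+\xi D\log v-\xi\delta+o(1),
\]
which has exact order $L$ unless $v_0=v_1$. Hence $v_0=v_1$, and likewise $\tv_0=\tv_1$. Then $D\log h$ tends to both $-\xi\delta$ and $-\txi\delta$, so $\delta=0$.

\subsection{The Clayton copula: common shape}\label{common}

Let $\xi<\txi$, and use $s=t^k$ as the time variable.

\emph{Step 1: the limiting system.} For $p,a>0$ let $w=(p^{-\xi}+a^{-\xi})^{-1/\xi}$ and $M^0_\xi(p,a)=p+a-w$. Substitute $u=sp$ and $\tu=s\tilde p$ in \eqref{sys}, and divide the first equation by $s$. The resulting equations are analytic in $(s,s^\xi,s^{\txi},p,\tilde p)$. At $s=0$ they read
\begin{equation}\label{lim}
M^0_\xi(p,a)=M^0_{\txi}(\tilde p,\tilde a),\qquad a\,\partial_2M^0_\xi(p,a)=\tilde a\,\partial_2M^0_{\txi}(\tilde p,\tilde a).
\end{equation}
The function $M_\xi^0$ is homogeneous of degree one. On the curve $M^0_\xi=1$, put $\theta=a\,\partial_2M^0_\xi$, so that $1-\theta=p\,\partial_1M^0_\xi$. Note that $\theta\le a\le1$ and $1-\theta\le p\le1$. With $\pi=(w/p)^\xi$, put also
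\[
B=-pa\,\partial_{12}M^0_\xi=a^2\partial_{22}M^0_\xi=(1+\xi)w\pi(1-\pi).
\]
Along the curve, $(1-\theta)\dd\log p+\theta\dd\log a=0$ and $\dd\theta=\theta\dd\log a+B\dd\log(a/p)$. Hence $\theta$ increases from $0$ to $1$ with $a/p$. Writing the curve as $(p_\xi(\theta),a_\xi(\theta))$, we get
\begin{equation}\label{ode}
(\log a_\xi)'=\frac{1-\theta}{\theta(1-\theta)+B},\qquad(\log p_\xi)'=\frac{-\theta}{\theta(1-\theta)+B}.
\end{equation}

We claim that $\tilde B>B$ at equal $\theta$. A direct calculation gives
\[
\frac{1-\theta}{B}=f_\xi(\pi),\qquad\frac\theta B=f_\xi(1-\pi),\qquad f_\xi(\pi)=\frac1{\xi(1-\pi)}\int_\pi^1q^{-2-1/\xi}\dd q,
\]
and $f_\xi(\pi)$ is strictly decreasing in both $\pi$ and $\xi$. So $\tilde B\le B$ would imply both $\tilde\pi<\pi$ and $1-\tilde\pi<1-\pi$, which proves the claim.

By \eqref{ode}, the ratio $a_{\txi}/a_\xi$ decreases strictly, and it tends to $1$ as $\theta\to1$. The ratio $p_{\txi}/p_\xi$ increases strictly, and it tends to $1$ as $\theta\to0$. The solutions of \eqref{lim} are the positive multiples of $(p_\xi,a_\xi,p_{\txi},a_{\txi})(\theta)$. We conclude that:
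\begin{enumerate}[label=(\alph*)]
\item every solution has $\tilde a>a$ and $\tilde p>p$;
\item each of $\tilde a/a$ and $\tilde p/p$ determines the solution up to a common factor;
\item the Jacobian of \eqref{lim} in $(\log p,\log\tilde p)$ is a positive multiple of $(1-\theta)(\tilde B-B)\ne0$.
\end{enumerate}

\emph{Step 2: uniqueness near zero.} Fix a profile, and regard \eqref{sys} at time $s$ as a system for two unknown numbers $(u,\tu)\in(0,1)^2$. Consider any sequence of solutions with $s\to0$.

Suppose that $m/s\to\infty$ along a subsequence. Then $u\sim m\sim\tu$ and $\varepsilon\asymp(s/u)^\xi(1-u)\to0$. By \eqref{clay}, $n=o(1-u)$, and so $1-u\sim1-m\sim1-\tu$. Hence $\tilde\varepsilon/\varepsilon\asymp(s/m)^{\txi-\xi}\to0$. This contradicts the second equation of \eqref{sys}, which gives $\tilde\varepsilon\asymp\varepsilon$.

Suppose next that $u/s\to0$ along a subsequence. Then $m/s\to a$ and $h\to a$. As $\tv\le m$ and $\tv'\ge h$, this gives $\tilde a=a$, again a contradiction. The same applies to $\tu$.

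Thus $(u/s,\tu/s)$ stays in a compact subset of $(0,\infty)^2$, and its limit points solve \eqref{lim}. By (b), (c) and the implicit function theorem, the system has at most one solution for each small $s$. The two parameter vectors provide one. It is continuous in $s$ and satisfies $u\sim ps$ and $\tu\sim\tilde ps$, with $(p,a,\tilde p,\tilde a)$ solving \eqref{lim}.

\emph{Step 3: extending the equations.} Label the profiles so that $a_0\le a_1$. By (a), $a_0$ is the smallest of $a_0,a_1,\tilde a_0,\tilde a_1$. We take $v=v_0$ as a new time variable. Each of $\tv_0,v_1,\tv_1$ then equals $\psi_c(v)$, where $c\geq1$ is its scale divided by $a_0$ and
\[
\psi_c(v)=1-(1-v)^c\quad\text{(Weibull)},\qquad\psi_c(v)=\frac{cv}{1+(c-1)v}\quad\text{(log-logistic)}.
\]
These functions are positive and analytic on $I=(0,1)$ in the first case and on $I=(0,\infty)$ in the second. Values $v\ge1$ have no statistical meaning, but the equations still make sense there.

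In this step and the next we omit the index $0$. Put $\kappa=\tilde a/a>1$, $\omega=(1-\tv)/(1-v)$ and $\chi=\psi_\kappa'/\omega$. Explicitly,
\[
\omega=(1-v)^{\kappa-1},\ \ \chi=\kappa\quad\text{(Weibull)},\qquad\omega=\frac1{1+(\kappa-1)v},\ \ \chi=\kappa\omega\quad\text{(log-logistic)}.
\]
On $I$ we have $0<\omega<1$. The functions $(\chi-1)/(1-v)$ and $\omega_1=(1-\tv_1)/(1-v_1)$ extend to positive analytic functions on $I$.

For $u\in(0,1)$ and all $v>0$, define
\[
g_\xi(u,v)=1-\{1+v^\xi(u^{-\xi}-1)\}^{-1-1/\xi},\qquad\bar g_\xi(u,v)=\int_0^1g_\xi\big(u,v+q(1-v)\big)\dd q,\qquad\Gamma_\xi=g_\xi/\bar g_\xi.
\]
These functions are analytic, and $1-M_\xi=(1-v)\bar g_\xi$ for $v<1$. As a function of $v^\xi$, $g_\xi$ is increasing and concave, and it vanishes at zero. Also $g_\xi(u,1)=1-u^{1+\xi}$. It follows that
\begin{equation}\label{between}
\Gamma_\xi(u,v)\quad\text{and}\quad\frac{\bar g_\xi(u,v)}{1-u^{1+\xi}}\quad\text{both lie between $1$ and $v^\xi$.}
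\end{equation}

As $u$ runs through $(0,1)$, $\bar g_\xi$ decreases from $1$ to $0$ with negative derivative. The equation
\begin{equation}\label{defu}
\bar g_\xi(u,v)=\omega\,\bar g_{\txi}(\tu,\tv)
\end{equation}
therefore defines $u$ as an analytic function of $(v,\tu)\in\Omega=I\times(0,1)$. Set $u_1=1-(1-u)^r$ and $\tu_1=1-(1-\tu)^{\tilde r}$. Writing $\Gamma=\Gamma_\xi(u,v)$ and $\tilde\Gamma=\Gamma_{\txi}(\tu,\tv)$, let
\[
\Theta_0=\frac{\chi\tilde\Gamma-\Gamma}{1-v},\qquad\Theta_1=\bar g_\xi(u_1,v_1)-\omega_1\bar g_{\txi}(\tu_1,\tv_1).
\]
Both are analytic on $\Omega$, since in the log-logistic case the numerator of $\Theta_0$ vanishes on the line $v=1$. For $v<1$, \eqref{defu} and $\Theta_0=0$ together are \eqref{sys} at profile $0$, and $\Theta_1=0$ is the first equation of \eqref{sys} at profile $1$.

\emph{Step 4: $r=\tilde r$.} \citet{Sullivan71} proved that a real-analytic set is locally a cone over a polyhedron with even Euler characteristic. We need the following planar case.

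\begin{sullivan}
Let $F$ be real-analytic and not identically zero on a connected open subset of $\mathbb R^2$. Near each of its points, the zero set of $F$ consists of that point and a finite even number of arcs, possibly none, which issue from it and are otherwise disjoint.
\end{sullivan}

Let $\mathcal V$ be the zero set of $\Theta_0^2+\Theta_1^2$ in $\Omega$. By Step 2 there is $v_*>0$ such that $\mathcal V\cap\{v<2v_*\}$ is the graph of a continuous function on $(0,2v_*)$. If $\mathcal V\cap\{v\ge v_*\}$ were compact, it would be a finite graph with exactly one vertex of odd degree, namely the point above $v_*$. No such graph exists. So some sequence in $\mathcal V\cap\{v\ge v_*\}$ leaves every compact subset of $\Omega$. Along a subsequence, one of three things happens.

First, $v\to\sup I$. In the Weibull case \eqref{between} gives $\chi\tilde\Gamma-\Gamma\to\kappa-1>0$. In the log-logistic case $\chi\to0$, $\tv$ and $\tilde\Gamma$ stay bounded, and $\Gamma\ge1$. Both contradict $\Theta_0=0$.

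Second, $v$ converges in $I$ and $\tu\to0$. Write
\[
\Theta_0=\chi\,\frac{\tilde\Gamma-1}{1-v}+\frac{\chi-1}{1-v}+\frac{1-\Gamma}{1-v},
\]
where each quotient is extended by continuity at $v=1$. We have $g_{\txi}(\tu,q)\to1$ and $\partial_qg_{\txi}(\tu,q)\to0$, locally uniformly in $q>0$, and $|1-\tv|\le|1-v|$. So the first term tends to zero. The second has a positive limit, and the third is non-negative by \eqref{between}. This again contradicts $\Theta_0=0$.

We are left with the third possibility, that $v$ converges in $I$ and $\tu\to1$. By \eqref{between} and \eqref{defu}, $1-u\asymp1-\tu\to0$. By \eqref{between} and $\Theta_1=0$, $(1-u)^r\asymp(1-\tu)^{\tilde r}$. Hence $r=\tilde r$.

\emph{Step 5: $r=1$.} Since $r=p_1/p_0$ and $\tilde r=\tilde p_1/\tilde p_0$, we have $\tilde p_1/p_1=\tilde p_0/p_0$. By (b), $a_1=ra_0$ and $\tilde a_1=r\tilde a_0$, and so $r\ge1$. The system for profile $1$ at time $s$ is thus the system for profile $0$ at time $rs$. By Step 2, $u_1(s)=u_0(rs)$ for small $s$. With $\Lambda_0=-\log(1-u_0)$, this says that $\Lambda_0(rs)=r\Lambda_0(s)$.

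Suppose that $r>1$. Then $\Lambda_0(s)=\lim_{i\to\infty}r^i\Lambda_0(s/r^i)=p_0s$ for small $s$, and likewise $\tilde\Lambda_0(s)=\tilde p_0s$. So \eqref{defu} holds with $u=1-e^{-p_0s}$ and $\tu=1-e^{-\tilde p_0s}$ for small $s$. By analyticity it holds for all $s>0$. Letting $s\to\infty$ and using \eqref{between}, we get $e^{-p_0s}=O(e^{-\tilde p_0s})$, which contradicts (a). Hence $r=1$ and $a_1=a_0$.

\subsection{The Gumbel copula}

Let $\xi<\txi$, $x=-\log u$ and $y=-\log v$, so that $g_\xi=1-e^{-N}$ with $N$ as in \eqref{gum}. We have $y\asymp\tilde y$. Since $\max(u,v)\le m\le2\max(u,v)$, also $\min(x,y)=\min(\tilde x,\tilde y)+O(1)$.

If one of $x/y$ and $\tilde x/\tilde y$ stayed away from zero along a sequence, so would the other. Then $N,\tilde N\to\infty$ and $\tv'/v'\to1$ along it, which is excluded. Hence $x=o(y)$ and $\tilde x=o(\tilde y)$, so that $u\sim m\sim\tu$ and $\tilde x-x\to0$. When $y\to\infty$ and $x/y\to0$, \eqref{gum} gives
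\begin{equation}\label{gumas}
N\sim x^\xi y^{1-\xi}/\xi,\qquad x\,\partial_xN/N\to\xi,\qquad y\,\partial_yN/N\to1-\xi.
\end{equation}
In particular $\tilde N/N\to0$, and the ratio
\[
\tv'/v'=(1-e^{-N})/(1-e^{-\tilde N})
\]
lies between $1$ and a power of $L$ for small $t$. This rules out the separated case, and with it log-normal censoring.

So the shape is common and $\tilde a>a$. If $N$ were bounded along a sequence, the displayed ratio would be of order $N/\tilde N\to\infty$. Hence $N\to\infty$, and $\tilde N$ has a finite positive limit. By \eqref{gumas}, $x\asymp L^{1-1/\txi}$ and $N\asymp L^{1-\xi/\txi}$. Therefore $\tilde N=-\log(1-a/\tilde a)+O(L^{-2})$.

Now $D\tilde x\to-\tilde\delta$ and $D\tilde y\to-\tilde b$. The mean value theorem and \eqref{gumas} give
\[
D\log\tilde N=\{\txi+o(1)\}\frac{D\tilde x}{\tilde x}-\{\txi-1+o(1)\}\frac{D\tilde y}{\tilde y}.
\]
This tends to zero, so the two limits of $\tilde N$ agree and the left side is $O(L^{-2})$. Since $\tilde x=o(\tilde y)$ and $\tilde y\asymp L$, we must have $\tilde\delta=0$. Then $D\tilde x=0$ exactly, and $\txi>1$ forces $\tilde b=0$.

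\subsection{The Gaussian copula}\label{gauss}

\emph{Step 1: notation.} Write $\rho=\xi$, $\sigma=\sqrt{1-\rho^2}$ and $\gamma=\rho/\sigma$, and let $\phi=\Phi'$. Define $x$ and $y$ by $u=\Phi(-x)$ and $v=\Phi(-y)$, and put $R=(\rho y-x)/\sigma$. Then
\[
h=|y'|\phi(y)\Phi(-R),\qquad n=\int_0^\infty\phi(y+q)\Phi(-R-\gamma q)\dd q.
\]
The function $Q(R)=-\log\Phi(-R)$ satisfies $Q'>0$ and $0<Q''<1$. As $R\to-\infty$, both $Q$ and $Q'$ are $O(e^{-R^2/2})$. As $R\to\infty$, we have $Q=R^2/2+\log R+O(1)$, $Q'=R+\{1+o(1)\}/R$ and $Q''\to1$.

Let $J=y+\gamma Q'(R)$. Then $J\ge y/2$ for small $t$, because $R\to-\infty$ if $\rho<0$. By Taylor's formula, the integrand of $n$ equals $\phi(y)\Phi(-R)\exp[-Jq-\{1+\gamma^2Q''(R^*)\}q^2/2]$ with $R^*$ between $R$ and $R+\gamma q$. Hence
\begin{equation}\label{nJ}
n=\frac{h}{|y'|J}\Big(1-\frac{e}{J^2}\Big),\qquad0\le e\le\sigma^{-2},\qquad e\to\sigma^{-2}\ \text{ if }R\to\infty.
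\end{equation}

For the power type put $\ell=\sqrt{2L}$. From $Q(y)=-\log v$ we get
\begin{equation}\label{ypow}
y^2=2kL-\log L+O(1),\qquad t|y'|=\frac{k+O(t^c)}{Q'(y)},\qquad Dy=-\frac by+O(L^{-3/2}),
\end{equation}
so that $y=\sqrt k\,\ell+o(1)$. For the log-normal family put $\ell=L$ and $k=\nu^{-2}$. Then $y=\sqrt k\,\ell+O(1)$, $t|y'|=\sqrt k$, and $Dy$ is constant. In both cases $|y'|\sim\sqrt k\,|\ell'|$, and \eqref{sys} gives
\begin{equation}\label{G2}
y^2/2+Q(R)=\tilde y^2/2+Q(\tilde R)+O(1).
\end{equation}

\emph{Step 2: early exits are mostly events.} As $\tv'/v'$ does not tend to one along any sequence, $\max(R,\tilde R)$ is bounded below. Where $R$ is bounded below, $x\le\rho y+O(1)$. Since $x\to\infty$, this forces $\rho>0$ and $v/u=O(t^c)$. The same applies to $\tilde R$. Moreover, $n=\PP(C\le t<T)$ and $\tilde n$ are both at most $\int_0^th\le\min(v,\tv)$. Hence $n,\tilde n=O(t^c)\,m$.

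It follows that $\tilde x=x+O(t^c)$, that $x=O(\ell)$, and that \eqref{ph} applies. From $DQ(x)=-\delta+O(u_0)$ we get $x\,Dx\to-\delta$. If $x\asymp\sqrt L$, this sharpens to $Dx=-\delta/x+O(L^{-3/2})$.

From now on $t\to0$ along a sequence on which $x/\ell\to w\ge0$. This limit is the same at both profiles. Then $R/\ell\to\varrho=(\rho\sqrt k-w)/\sigma$. With $\varrho_+=\max(\varrho,0)$, \eqref{G2} gives
\begin{equation}\label{expo}
k+\varrho_+^2=\tilde k+\tilde\varrho_+^2,\qquad\max(\varrho,\tilde\varrho)\ge0.
\end{equation}

\emph{Step 3: the case $k=\tilde k$.} Label the vectors so that $\rho<\tilde\rho$. By \eqref{expo}, $w<\sqrt k$, so $\partial\varrho/\partial\rho=(\sqrt k-\rho w)/\sigma^3>0$. Then \eqref{expo} forces $\varrho<\tilde\varrho=0$. Hence $\tilde R$ is bounded below, $\tilde\rho>0$ and $x\sim\tilde\rho\tilde y$. Also $Q(R)$ and $Q'(R)$ are $O(t^c)$, and $Q(\tilde R)=\log(\tv'/v')+O(t^c)$.

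For the power type, $\tilde R$ is therefore a constant plus $O(t^c)$. Since $D\tilde R\to0$, the constant is the same at both profiles and $\tilde\rho D\tilde y-D\tilde x=O(t^c)$. This gives $\delta=\tilde\rho^2\tilde b$. By \eqref{nJ} and \eqref{ypow}, $n-\tilde n\sim th\,\tilde\gamma Q'(\tilde R)/(k\tilde y)$, and so $D\log h\to\delta$ by \eqref{ph}. But $D\log h=D\log\tv'-DQ(\tilde R)\to\tilde b$. Hence $\delta=\tilde b=0$, which completes this case.

For the log-normal family, $Q(\tilde R)\asymp L$, so $\tilde R\asymp\sqrt L$ and $\tilde J-J\asymp\sqrt L$. By \eqref{nJ}, $n-\tilde n\asymp thL^{-3/2}$. We use this in Step 5.

\emph{Step 4: the case $k\ne\tilde k$.} Label the vectors so that $\tilde k<k$. By \eqref{expo}, $\tilde\varrho>0$, and so $\tilde\rho>0$. We claim that
\begin{equation}\label{nondeg}
w>0,\qquad\varrho_+/\sigma\ne\tilde\varrho/\tilde\sigma.
\end{equation}

Suppose first that $\varrho>0$. Put $E=(y-\rho x)/\sigma$, which is positive and of order $\ell$. We have $y^2+R^2=x^2+E^2$ and $R/\sigma=\gamma E-x$. By \eqref{G2}, $E^2=\tilde E^2+O(1)$, so $E-\tilde E\to0$. As $\gamma\ne\tilde\gamma$, this proves the second claim. It also gives $(\gamma-\tilde\gamma)x=y/\sigma-\tilde y/\tilde\sigma+o(1)$, and so $x=w\ell+O(1)$. Since $x\to\infty$, we get $w>0$.

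Suppose next that $\varrho\le0$, in which case the second claim is clear. Let $\epsilon$ denote a term that is $o(1)$ for the power type and $O(1)$ for the log-normal family. By \eqref{G2}, $\tilde R^2=y^2-\tilde y^2+O(\log L+R_+^2)$, where $R_+=o(\ell)$. We obtain in turn
\[
\tilde R=\tilde\varrho\ell+\epsilon+o(R_+),\qquad x=w\ell+\epsilon+o(R_+),\qquad R=\varrho\ell+\epsilon+o(R_+).
\]
The last relation gives $R_+=\epsilon$. Hence $x=w\ell+O(1)$, and again $w>0$. It also shows that $R\to0$ for the power type if $\varrho=0$.

By \eqref{nJ}, $h/n\sim K\ell|\ell'|$, where
\[
K=k+\gamma\sqrt k\,\varrho_+=k+\varrho_+^2+w\varrho_+/\sigma.
\]
From \eqref{expo} and \eqref{nondeg} we conclude that
\begin{equation}\label{KK}
n-\tilde n\sim\frac{h}{\ell|\ell'|}\Big(\frac1K-\frac1{\tilde K}\Big),\qquad K\ne\tilde K.
\end{equation}

\emph{Step 5: conclusion for the log-normal family.} By Step 3 or \eqref{KK}, $|n-\tilde n|/(th)$ is of the order of a power of $L$. So \eqref{ph} gives $D\log h=O(\log L)$. Directly,
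\[
D\log h=-D(y^2)/2-DQ(R)=-(\sqrt k+\gamma\varrho_+)L\,Dy+o(L),
\]
where $\gamma\varrho_+\ge0$. Hence $Dy=0$, and likewise $D\tilde y=0$. It follows that $DQ(R)=DQ(\tilde R)$.

If $\delta\ne0$, then $Dx\sim D\tilde x\sim-\delta/x$, and the mean value theorem gives $Q'(R+o(1))/\sigma\sim Q'(\tilde R+o(1))/\tilde\sigma$. For $k=\tilde k$, the left side tends to zero and the right side to infinity. For $k\ne\tilde k$, dividing by $\ell$ contradicts \eqref{nondeg}. So $\delta=0$.

\emph{Step 6: conclusion for the power type with $\tilde k<k$.} By \eqref{nJ} and \eqref{ypow},
\begin{equation}\label{npow}
\frac{kn}{th}=\frac{Q'(y)}{J}\Big(1-\frac e{J^2}\Big)\{1+O(t^c)\}.
\end{equation}
Here $x$, $y$ and $J$ are of order $\sqrt L$, while $Dx$, $Dy$, $DR$ and $DJ$ are $O(L^{-1/2})$. So $D\{n/(th)\}=O(1/L)$, and the same holds for $\tilde n$. Together with \eqref{KK} and \eqref{ph}, this gives $D\log h=\delta+O(1/L)$. Since also $D\log h=b-DQ(R)+O(t^c)$, both vectors satisfy
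\begin{equation}\label{star}
b-\delta=\frac{Q'(R)}\sigma\Big(\frac\delta x-\frac{\rho b}y\Big)+O(1/L).
\end{equation}
When $\varrho>0$, we may replace $Q'(R)$ by $R$, and \eqref{star} becomes $(1-\rho x/y)(b-\rho\delta y/x)=O(1/L)$. The first factor has a positive limit, so
\begin{equation}\label{ray}
b\,x/y=\rho\delta+O(1/L).
\end{equation}
The tilde version of \eqref{ray} always holds, because $\tilde\varrho>0$. There are three possibilities for $\varrho$.

If $\varrho>0$ and $\delta\ne0$, the two versions of \eqref{ray} show that $y/\tilde y$ is a constant plus $O(1/L)$. Then $y^2-(k/\tilde k)\tilde y^2$ is bounded. But by \eqref{ypow} it equals $(k/\tilde k-1)\log L+O(1)$. So $\delta=0$, and then $b=0$ by \eqref{ray}.

If $\varrho=0$, then $R\to0$ and $x/y\to\rho$. Now \eqref{star} gives first $b=\delta$, and then $\delta\{1-\rho^2+o(1)\}/x=O(1/L)$. So $\delta=b=0$.

If $\varrho<0$, then \eqref{star} gives $b=\delta$. We have $h=v'\{1+O(t^c)\}$. Splitting the integral for $n$ at a small multiple of $\ell$ shows that also $n=v\{1+O(t^c)\}$. Thus $D\log h$ and $D\log n$ both equal $\delta+O(t^c)$. By \eqref{ph} and $\tilde n\asymp n$, so does $D\log\tilde n$. On the other hand, \eqref{npow} and the identity $\tilde y+\tilde\gamma\tilde R=(\tilde y-\tilde\rho\tilde x)/\tilde\sigma^2$ give
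\[
\log\frac{\tilde k\tilde n}{th}=\log\tilde\sigma^2-\log\Big(1-\frac{\tilde\rho\tilde x}{\tilde y}\Big)+\frac{c_0+o(1)}L,
\]
with the same constant $c_0$ at both profiles. Hence $D(\tilde x/\tilde y)=o(1/L)$. Since $D\log(\tilde x/\tilde y)=-\delta/\tilde x^2+\tilde b/\tilde y^2+o(1/L)$, this means that $\delta=\tilde b\vartheta^2$, where $\vartheta=\lim\tilde x/\tilde y\in(0,\tilde\rho)$. By \eqref{ray}, $\tilde b\vartheta=\tilde\rho\delta$. So $\delta=\tilde\rho\vartheta\delta$, and therefore $\delta=b=0$. This completes the proof of Proposition \ref{two}. \qed

\section{Proof of Theorem \ref{sharp}}\label{SC}

It is enough to solve \eqref{sys} on some interval $(0,t_0)$, with $u$ and $\tu$ smooth, tending to zero at zero and having positive derivatives. A change of time scale alters only $\eta_0$, $\tilde\eta_0$ and the baselines, and it makes this interval cover the range of $A$. We extend the baselines arbitrarily beyond that range and set all regression coefficients to zero. By \eqref{subd}, the two vectors are equivalent. Lemma \ref{uniq}(2) gives $\eta\ne\tilde\eta$. The copulas are symmetric, so its proof with $T$ and $C$ interchanged gives $\Lambda\ne\tilde\Lambda$.

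\emph{Clayton copula, power type.} Let $\xi<\txi$, $k=\tilde k=1$, $a=a_\xi(1/2)$ and $\tilde a=a_{\txi}(1/2)$. By (c) in Section \ref{common} and the analytic implicit function theorem, \eqref{sys} has a solution $u=tp$, $\tu=t\tilde p$, where $p$ and $\tilde p$ are positive analytic functions of $(t,t^\xi,t^{\txi})$ near the origin. So $u'$ and $\tu'$ have positive limits at zero.

\emph{Clayton copula, log-normal.} Let $\xi<\txi$ and take locations zero, $\nu^{-2}=1+1/(1+\xi)$ and $\tilde\nu^{-2}=1+1/(1+\txi)$. Define $u_*(t)$ by
\[
(1+1/\xi)\,v'\,(v/u_*)^\xi=(1+1/\txi)\,\tv'\,(\tv/u_*)^{\txi}.
\]
Then $\log u_*\sim-L^2/2$ and $\dd\log u_*/\!\dd L\sim-L$. The quantities $v/u_*$, $(v/u_*)^\xi$, $u_*^\xi$ and their tilde versions tend to zero, as do their derivatives in $L$.

Substitute $u=pu_*$ and $\tu=\tilde pu_*$ in \eqref{sys}. Divide the first equation by $u_*$ and the second by the common value displayed above. By \eqref{clay}, the equations are analytic in $(p,\tilde p)$ and the six small quantities. When these vanish, they reduce to $p=\tilde p$ and $p^{-\xi}=\tilde p^{-\txi}$, for which $(1,1)$ is a solution with non-zero Jacobian. The implicit function theorem gives a solution with $p,\tilde p\to1$ and with derivatives in $L$ that tend to zero. So $u'$ and $\tu'$ are positive for small $t$.

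\emph{Gumbel and Gaussian copulas.} Let $\xi$ give positive dependence and $\txi$ independence. Take $\nu=\tilde\nu=1$, $\eta_0=0$ and $\tilde\eta_0=1$. Let $\chi$ be the hazard of $v$ divided by the hazard of $\tv$, and use the coordinates $(x,y)$ of Section \ref{SB} for the copula in question. For the power type, $\log\chi\to1$, and its derivative in $y$ is $O(t^c)$. For the Gaussian copula with log-normal censoring, $\log\chi=y+1/2+o(1)$, and its derivative tends to one.

The equation $h/(1-m)=\tv'/(1-\tv)$ can be written as
\[
\Theta(x,y)=-\log g_\xi(u,v)-\log\chi+\log\frac{1-M_\xi(u,v)}{1-v}=0.
\]
As $x,y\to\infty$, the last term of $\Theta$ tends to zero, and its partial derivatives are $O(e^{-x})$ and $O(e^{-y})$. For fixed large $x$, we have $\Theta>0$ once $y$ is large. For fixed large $y$, we have $\Theta\to-\log\chi<0$ as $x\to\infty$.

At every zero with $x$ and $y$ large, $\partial_x\Theta<0<\partial_y\Theta$. For the Gumbel copula, $N$ is close to a positive constant at such a zero, so $x/y$ is small. By \eqref{gumas}, the partial derivatives of $-\log g_\xi$ are of orders $-1/x$ and $1/y$, and these dominate the other terms. For the Gaussian copula they equal $-Q'(R)/\sigma$ and $\gamma Q'(R)$, where $Q(R)=\log\chi+o(1)$. So $Q'(R)$ is bounded away from zero, and it tends to infinity in the log-normal case.

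Hence the zeros form a smooth curve $x(y)$ with positive derivative that tends to infinity. This defines $u$. Define $\tu$ by $1-m=(1-\tu)(1-\tv)$. Then $\tv'(1-\tu)=h$, so \eqref{sys} holds. The hazard of $\tu$ is $(m'-h)/(1-m)=u'\,\partial_1M_\xi(u,v)/(1-m)$, which is positive. \qed

\end{document}
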